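# MINIMAX OPTIMALITY AND THE LIMITING ERROR CURVE OF THE OCBA+ ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Optimal Computing Budget Allocation (OCBA) is considered unsuitable when the number of designs $K$ is large, because even an oracle static allocation needs a budget of order $K\log K$. We prove that the OCBA+ algorithm of Wu and Zhou escapes this barrier. Suppose the best design leads by $\delta$ and the unknown variances are of order $\sigma^2$. Then OCBA+ brings its probability of false selection (PFS) below $\alpha$ with $O(K\sigma^2\delta^{-2}\log(1/\alpha)+K\log(K/\alpha))$ runs. The first term is the minimax rate over all algorithms, and its leading constant can be made arbitrarily close to optimal. We also derive a formula for the PFS curve as $K\to\infty$. The randomized algorithm OCBAR, which has the same target ratios, is shown to fail on budgets linear in $K$.

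## 1 INTRODUCTION

Fixed budget Ranking and Selection (R&S) asks how $T$ simulation runs should be spent to find the best of $K$ designs. The OCBA of Chen et al. (2000) derives allocation ratios from a static problem and tracks their estimates sequentially. Chen et al. (2006) found experimentally that this procedure can beat the optimal static allocation computed from the true parameters.

The theory has not explained this success. Wu and Zhou (2018a, 2018b) showed that with a constant initial sample size the PFS does not decay exponentially. They proposed two algorithms, OCBA+ and OCBAR, that spend a fixed fraction of the budget on initialization, and proved an exponential bound. That bound uses only the initial sample size, and it is weaker than the usual bound for equal allocation. Li and Wan (2026) extended the negative result to every consistent procedure that tracks the rate-optimal ratios under unknown variances. They also showed that, for fixed $K$, combining tracking with uniform exploration can improve on the exponent of equal allocation. They left finite-budget performance open.

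For large $K$ the accepted view is negative. Hong et al. (2022) showed that the static allocations behind OCBA need a budget of order $K\log K$, although order $K$ is achievable. The linear order is attained by elimination and tournament procedures (Even-Dar et al. 2006; Hassidim et al. 2020; Hong et al. 2022) and by greedy procedures (Li et al. 2023). To our knowledge, it has not been established for any OCBA algorithm.

We show that this view does not apply to OCBA+. The paper makes three contributions.

1. We prove a finite-sample PFS bound for OCBA+ whose main term has no factor of $K$ (Theorem 1). For small gaps it makes OCBA+ minimax optimal, and better than every static oracle by a factor of order $\log K$ in budget.
2. We compute the PFS as $K\to\infty$ at non-vanishing error levels (Theorem 2). The formula is exact if lightly sampled designs are ignored in the final selection. Without that change it holds up to a remainder of about the square of the worst-case PFS.
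3. We separate the two algorithms of Wu and Zhou, which performed similarly in their experiments. With a fixed gap and a large enough linear budget, OCBA+ is correct with high probability at most budgets, while OCBAR is almost always wrong (Theorem 3).

Our counting of runs by passage times is the boundary-crossing method that Li et al. (2023) developed for greedy procedures. Two steps are new. We show that the OCBA formula forces nearly greedy sampling until the best design has been found. We then show that the best design faces only one serious challenger at a time, which reduces the remaining error to a queueing bound of Kingman (1964).

## 2 PROBLEM SETUP

Let $X_{ir}$ be the $r$th output of design $i$, and let $\bar X_{i,n}$ and $S_{i,n}^2$ be the sample mean and sample variance of its first $n$ outputs. We write $N_i$ for the current number of runs of design $i$, and $\bar X_i,S_i$ for its current estimates. The standard normal density and distribution function are $\phi$ and $\Phi$.

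**Assumption 1**

1. The outputs $X_{ir}\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent.
2. $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta_i:=\mu_1-\mu_i\ge\delta>0$ for $i\ge2$.
3. $\sigma/\kappa\le\sigma_i\le\sigma$ for all $i$, where $\kappa\ge1$.

The algorithms know neither this labeling nor $\delta,\sigma,\kappa$. The PFS is the probability of not selecting design 1, and $\mathrm{PCS}=1-\mathrm{PFS}$. The *slippage configuration* has $\Delta_i=\delta$ for all $i\ge2$ and $\sigma_i=\sigma$ for all $i$.

Our two benchmarks are essentially known (Mannor and Tsitsiklis 2004; Hong et al. 2022). We include proofs to fix the constants. Here $\mathrm{kl}$ is the Bernoulli relative entropy.

**Proposition 1** *(a) If an algorithm has $\mathrm{PFS}\le\alpha<1/2$ on every relabeling of the slippage configuration, then*
$$T\ge 2K\sigma^2\delta^{-2}\,\mathrm{kl}(1-1/K,\alpha).$$
*The last factor tends to $\log(1/\alpha)$ as $K\to\infty$.*

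*(b) Fix $\varepsilon\in(0,1)$ and let $T\le(2-\varepsilon)K\sigma^2\delta^{-2}\log K$. In the slippage configuration, every static allocation that selects the largest sample mean has $\mathrm{PFS}\ge1/2-o(1)$ as $K\to\infty$.*

*Proof.* (a) Let $\mathbb P_0$ make all means equal, and let $\mathbb P_i$ raise the $i$th mean by $\delta$. Let $F_i$ be the event that $i$ is not selected. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives $\mathbb E_0[N_i]\,\delta^2/(2\sigma^2)\ge\mathrm{kl}(\mathbb P_0(F_i),\mathbb P_i(F_i))$. Average over $i$ and use the convexity of $\mathrm{kl}$.

(b) At least $\varepsilon K/4-1$ inferior designs receive at most $(2-\varepsilon/2)\sigma^2\delta^{-2}\log K$ runs. Each has sample mean above $\mu_1$ with probability at least $K^{-1+\varepsilon/4-o(1)}$, so one of them does with probability tending to 1. Meanwhile $\mathbb P(\bar X_1<\mu_1)=1/2$. □

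## 3 THE OCBA+ AND OCBAR ALGORITHMS

### 3.1 OCBA+ Algorithm

The *leader* $b$ is the design with the largest current sample mean. Put $g_i=\bar X_b-\bar X_i$. The estimated OCBA ratios are proportional to
$$\beta_i=\frac{S_i^2}{g_i^2}\quad(i\ne b),\qquad \beta_b=S_b\Big(\sum_{j\ne b}\frac{S_j^2}{g_j^4}\Big)^{1/2}.\tag{1}$$
We call $\ell_i=N_i/\beta_i$ the *level* of design $i$.

> **Algorithm 1** OCBA+ (Wu and Zhou 2018a)
>
> 1. Given $\alpha_0\in(0,1)$ and $T$, run each design $N_0=\lfloor\alpha_0T/K\rfloor\ge2$ times.
> 2. Until $T$ runs have been used, run a design of smallest level once and update (1). Break ties at random.
> 3. Select the leader.

*Time* $t$ means that $t$ runs have been used, and *round* $t$ leads from time $t$ to time $t+1$. Throughout,
$$\rho=\frac{1-\alpha_0}{\alpha_0},\qquad s=\frac{\sigma}{\sqrt{N_0}},\qquad d=\frac\delta s.$$
Step 2 has $T-KN_0\ge\rho KN_0$ rounds.

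We also consider a *filtered selection*, which changes only step 3. It takes the largest sample mean among the designs with $N_i\ge K^{1/6}N_0$, or the leader if there are none. Its error probability is written $\mathrm{PFS}^F$. The plain symbol PFS refers to the unmodified algorithm.

The reason for the algorithm's success is visible in (1). The weight $\beta_b$ is comparable to the Euclidean norm of the other weights. Unless the leader has had far more runs, a challenger is sampled only if it holds a sizeable share of that norm, and few designs can do so. OCBA+ therefore works at the top of the ranking until some design survives many runs there.

### 3.2 OCBAR Algorithm

OCBAR has the same steps 1 and 3. In step 2 it samples design $i$ with probability $\beta_i/\sum_j\beta_j$. It does not take account of the counts $N_i$, so an isolated leader with few runs may wait a long time for its next run.

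## 4 CONVERGENCE ANALYSIS

### 4.1 A Minimax Finite-Sample Bound for OCBA+

**Theorem 1** *Fix $\alpha_0,\varepsilon\in(0,1)$ and $\kappa\ge1$. There are $K_0$ and $C$, depending only on these numbers, and an absolute constant $c>0$, such that the following holds. For every $K\ge K_0$, every $T$ with $N_0\ge2$, and every problem satisfying Assumption 1, OCBA+ has*
$$\mathrm{PFS}^F\le Cp+4K^{1-(N_0-1)/100},\tag{2}$$
$$\mathrm{PFS}\le Cp+4K^{1-(N_0-1)/100}+CK\min\{p,e^{-cN_0}\},\tag{3}$$
*where $p=\exp\{-(1-\varepsilon)d^2/2\}$.*

For $K<K_0$, a union bound using (5) below gives $\mathrm{PFS}\le K_0e^{-d^2/8}$. After adjusting the constants, we therefore have, for all $K\ge2$,
$$\mathrm{PFS}\le C\exp\Big(-\frac{N_0\delta^2}{8\sigma^2}\Big)+CKe^{-cN_0}.\tag{4}$$
This gives the budget stated in the abstract. The last term of (4) comes from variance estimation and does not involve $\delta$.

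For $\alpha\le1/4$, this budget matches Proposition 1(a) up to a constant whenever $\log(K/\alpha)\le\sigma^2\delta^{-2}\log(1/\alpha)$. For large $K$ and small $\alpha$, the main term of (2) and (3) requires
$$T\sim\frac{2K\sigma^2\log(1/\alpha)}{(1-\varepsilon)\,\alpha_0\,\delta^2}.$$
The constant approaches the optimal value 2 as $\alpha_0\uparrow1$ and $\varepsilon\downarrow0$. The endpoint $\alpha_0=1$ is equal allocation, which is subject to Proposition 1(b). Thus any fixed fraction of OCBA sampling removes the factor $\log K$. We make no attempt to optimize $K_0$ and $C$, and the values given by the proof are very large.

The proof uses five lemmas. In each, $K$ is assumed to exceed a threshold depending only on the fixed parameters, never on $T$, $\delta$, $\sigma$ or the means. Set
$$q=K^{1/96},\qquad h=\max\{\delta,s\},\qquad \eta=h/q^3,\qquad M=q^{16}N_0=K^{1/6}N_0.$$
Define three events, each requiring its inequality for all $i$ and all $n\ge N_0$:
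$$E_1:\ |\bar X_{i,n}-\mu_i|\le qh(N_0/n)^{1/4},\qquad E_2:\ \frac\sigma q\le S_{i,n}\le q\sigma,\qquad E_3:\ 0.99\le \frac{S_{i,n}}{\sigma_i}\le1.01.$$
On $E_1$, a design with at least $M$ runs has $|\bar X_i-\mu_i|\le\eta$.

**Lemma 1** *For $x\ge0$, $m\ge1$ and either sign,*
$$\mathbb P\Big(\sup_{n\ge m}\pm(\bar X_{i,n}-\mu_i)\ge x\Big)\le2\Phi\Big(-\frac{x\sqrt m}{\sigma_i}\Big)\le e^{-mx^2/(2\sigma^2)}.\tag{5}$$
*Moreover, with absolute constants $C,c>0$,*
$$\mathbb P(E_1^c)\le e^{-q\max\{d^2,1\}},\qquad \mathbb P(E_2^c)\le4K^{1-(N_0-1)/100},\qquad \mathbb P(E_3^c)\le CKe^{-cN_0}.$$

*Proof.* The sequence $(\bar X_{i,n}-\mu_i)_n$ has the law of $(\sigma_iW_{1/n})_n$ for a Brownian motion $W$. The reflection principle gives (5).

By (5), design $i$ violates $E_1$ at some $n\in[2^kN_0,2^{k+1}N_0)$ with probability at most $2\exp\{-2^{k/2}q^2(h/s)^2/3\}$. Sum over $k\ge0$ and $i$, noting that $h/s=\max\{d,1\}$.

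The chi-square Chernoff bound $(ve^{1-v})^{(n-1)/2}$ applies to $\mathbb P(S_{i,n}^2\le v\sigma_i^2)$ for $v<1$ and to $\mathbb P(S_{i,n}^2\ge v\sigma_i^2)$ for $v>1$. For $v=\kappa^2/q^2$ and $v=q^2$, it is at most $K^{-(n-1)/100}$. Summing over $n$ and $i$ handles $E_2$. The choices $v=0.99^2$ and $v=1.01^2$ handle $E_3$. □

Call a round *light* if its leader has $N_b\le2M$. The next lemma shows that light rounds are nearly greedy, whatever the configuration of means.

**Lemma 2** *On $E_1\cap E_2$, suppose that design $i$ is sampled in a light round. Then $N_i\le2q^{18}N_0$. If also $g_i\ge\eta$, then fewer than $q^{57}$ designs $j$ satisfy $\mu_j\ge\mu_i-qh$, and in particular $i<q^{57}$.*

*Proof.* The case $i=b$ is immediate. For $i\ne b$, squaring $\ell_i\le\ell_b$ gives
$$N_i^2\sum_{j\ne b}S_j^2\Big(\frac{g_i}{g_j}\Big)^4\le\frac{N_b^2S_i^4}{S_b^2}.\tag{6}$$
Keeping only the term $j=i$ yields an inequality valid in every round, light or not:
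$$N_i\le N_bS_i/S_b\le q^2N_b.\tag{7}$$
This proves the first claim.

In a light round, (6) and $E_2$ give $\sum_{j\ne b}(g_i/g_j)^4\le4q^{40}$. If $g_i\ge\eta$ and $\mu_j\ge\mu_i-qh$, then $E_1$ gives $g_j\le g_i+3qh\le4q^4g_i$. There are therefore at most $1+1024q^{56}<q^{57}$ such designs. □

Following Li et al. (2023), define
$$\omega=\inf_{n\ge N_0}\bar X_{1,n},\qquad \nu_i(y)=\inf\{n\ge N_0:\bar X_{i,n}<y\},\qquad D(y)=\sum_{i\ge2}\big(\nu_i(y)-N_0\big).$$
Thus $D(y)$ is the number of additional runs needed to push every inferior design below $y$. For $y>\mu_2+\eta$, let
$$A(y)=E_1\cap E_2\cap\{\omega\ge y+\eta\}\cap\{D(y)\le T-KN_0-K^{4/5}N_0\}.$$

**Lemma 3** *On $A(y)$, the filtered selection is correct.*

*Proof.* The leader's mean is always at least $\omega>\mu_2+\eta$. An inferior leader therefore has fewer than $M$ runs. If $N_1\le2M$ at time $T$, then every round is light.

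In that case Lemma 2 shows that a design $i\ge q^{57}$ is sampled only while $\bar X_i\ge y$, so it ends with $N_i\le\nu_i(y)$. The remaining designs use at most $2q^{75}N_0$ rounds together. The number of rounds is then at most $D(y)+2q^{75}N_0<T-KN_0$, a contradiction.

Hence design 1 passes the filter. Any other design that passes has sample mean at most $\mu_2+\eta<\omega$. □

We next control how long the inferior designs stay far from their means. Fix $\theta\in(0,0.01]$ and $\zeta\in(0,0.01\kappa^{-2}]$. For $j\ge2$, let $G_j$ be the last $n\ge N_0$ with $|\bar X_{j,n}-\mu_j|>\theta\Delta_j$, and let $G_j=0$ if there is none. Put
$$\Gamma=\sum_{j\ge2}\Big(\frac{G_j}{N_0}\Big)^2,\qquad Q=\sum_{j\ge2}\frac{\sigma_j^2}{\sigma^2}\,\frac{\delta^4}{\Delta_j^4}\le K,\qquad E_4=\{\Gamma\le\zeta Q+q^7\}.$$

**Lemma 4** *There is $d_0=d_0(\theta,\zeta,\kappa)\ge1$ such that $\mathbb P(E_1\cap E_4^c)\le e^{-qd^2}$ whenever $d\ge d_0$.*

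*Proof.* Let $U_j=G_j/N_0\in\{0\}\cup[1,\infty)$, $a=\theta^2d^2/2$ and $a_j=a\Delta_j^2/\delta^2$. By (5), $\mathbb P(U_j\ge k)\le2e^{-a_jk}$ for $k\ge1$. Since $h=\delta$, on $E_1$ we have $U_j\le(q/\theta)^4\le q^5$.

Put $Y_j=U_j^2\mathbf 1\{U_j\le q^5\}$ and $\lambda=a/(4q^5)$, so that $\lambda Y_j\le a_jU_j/4$. Using $e^x-1\le xe^x$ and splitting according to $\lfloor U_j\rfloor$,
$$\mathbb Ee^{\lambda Y_j}-1\le2\lambda\sum_{k\ge1}(k+1)^2e^{-a_jk/2}\le\lambda\zeta\kappa^{-2}(\delta/\Delta_j)^4.$$
The last step holds for all $\Delta_j\ge\delta$ once $a$ is large enough. By independence, $\mathbb E\exp(\lambda\sum_jY_j)\le e^{\lambda\zeta Q}$. Markov's inequality bounds the required probability by $e^{-\lambda q^7}=e^{-\theta^2d^2q^2/8}\le e^{-qd^2}$. □

Lemma 3 does not settle the unmodified algorithm. Unlike a greedy procedure, OCBA+ goes on sampling inferior designs after it has found the best one, and many of them briefly take the lead. We must show that none leads at the particular time $T$, without a union bound over designs.

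**Lemma 5** *Let $d\ge1$ and $\mu_2+\eta<y\le\mu_1-3\delta/4$. Then*
$$\mathbb P\big(A(y)\cap E_3\cap E_4\cap\{b\ne1\text{ at time }T\}\big)\le e^{-d^2}.$$

*Proof.* We argue pathwise on $A(y)\cap E_3\cap E_4$ until the final estimate. Here $h=\delta$. Let
$$n^*=\Big\lceil\max\Big\{M,\ \frac{\sigma_1}{\sigma}N_0\sqrt{Q/5}\Big\}\Big\rceil,\qquad u=\Big(\frac{\sigma N_1}{\sigma_1N_0}\Big)^2.$$
When design 1 leads, put $\lambda=\ell_1/d^2$. The definition of $\ell_1$ then reads
$$u\,\frac{\sigma_1^2}{S_1^2}=\sum_{j\ge2}\lambda^2\,\frac{S_j^2}{\sigma^2}\,\frac{\delta^4}{g_j^4}.\tag{8}$$

*Step 1: Design 1 receives its $(n^*+1)$th run in some round $\tau<T$.*

Suppose instead that $N_1\le n^*$ throughout, and consider a round that is not light. As in Lemma 3, its leader is design 1, so $n^*>2M$. It follows that $Q\ge5q^{32}$, $u\le0.201Q$ and $\Gamma\le0.011Q$.

Each summand of $Q$ is at most 1, and at most $\Gamma$ designs have $G_j>0$. The designs with $G_j=0$ therefore contribute at least $0.989Q$ to $Q$, and they satisfy $g_j\le1.02\Delta_j$. By (8) and $E_3$, $u\ge0.87\lambda^2Q$, so $\lambda<1/2$.

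If an inferior design $i$ is sampled in this round, then $N_0g_i^2/(1.01\sigma)^2\le\ell_i<d^2/2$. Hence $g_i<0.72\delta$. This gives $\bar X_i\ge y$, which in turn forces $N_i<M$.

The counting in Lemma 3 thus applies to the inferior designs in all rounds. The total number of rounds is at most $D(y)+2q^{75}N_0+n^*$. Since $n^*\le\sqrt K N_0$, this is less than $T-KN_0$, a contradiction.

From time $\tau$ onward we have $|\bar X_1-\mu_1|\le\eta$ and $u\ge\max\{q^{32},Q/5\}$. The remaining steps concern only these times. Put
$$r=d\,\max\{0.6,\ q^7Q^{-1/4}\}.$$

*Step 2: If design 1 leads and is sampled, then all levels are at least $r^2$.*

Consider the $j$th summand in (8). If $\bar X_j\le\mu_j+\theta\Delta_j$, then $g_j\ge0.98\Delta_j$, and the summand is at most $1.106\lambda^2$ times the $j$th summand of $Q$. Otherwise $N_j\le G_j$, and $\ell_1\le\ell_j$ bounds the summand by $(G_j/N_0)^2\sigma^2/S_j^2$. Consequently
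$$u\le1.13\lambda^2Q+1.05\kappa^2\Gamma.$$
On $E_4$ we have $\kappa^2\Gamma\le0.01Q+\kappa^2q^7\le0.06u$. Thus $\lambda^2\ge0.8u/Q\ge\max\{0.16,\,0.8q^{32}/Q\}$. This gives $\ell_1\ge r^2$, and $\ell_1$ is the smallest level.

*Step 3: If $b\ne1$, then design 1 is not sampled and $\ell_b\le r^2/2$.*

Here $\bar X_b\ge\mu_b+\delta/2$, so $E_1$ gives $N_b\le16q^4N_0$. Since $N_1\ge M$, inequality (7) rules out sampling design 1.

Also $g_1\le3q\delta$ and $g_j\le3q\Delta_j$ for $j\ge2$. Using the term $j=1$ in place of the missing term $j=b$, we obtain
$$\sum_{j\ne b}\frac{S_j^2}{g_j^4}\ge\frac{0.99^2\,\sigma^2Q}{81\kappa^2q^4\delta^4}.$$
Therefore $\ell_b\le150\kappa^2q^6d^2/\sqrt Q\le r^2/2$.

*Step 4: There is only one serious challenger at a time.*

For $j\ge2$ let $Z_j=\sqrt{N_j}(\bar X_1-\bar X_j)/S_j$, and call $j$ *active* if $Z_j<0.95r$. We claim that at most one design is active at any time, and that an active design is always the next one sampled. We will use the following consequence of $E_1\cap E_3$:
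$$\bar X_j>\mu_j+\delta/4\ \Longrightarrow\ N_j\le256q^4N_0\ \Longrightarrow\ 2\eta\sqrt{N_j}/S_j\le0.01d.\tag{9}$$
By Steps 2 and 3, no design is active at time $\tau$. We proceed by induction on time.

Suppose that $j$ is the only active design. If design 1 leads, then $\ell_i=Z_i^2$ for all $i\ge2$. So $j$ has the smallest level among the inferior designs, and Step 2 rules out sampling design 1. If design 1 does not lead, the leader has negative $Z$ and must be $j$. Every other inferior design then has $\ell_i\ge Z_i^2>r^2/2$, so Step 3 shows that $j$ is sampled. In both cases only $Z_j$ changes.

Suppose next that no design is active. If an inferior design is sampled, only that design can become active. If design 1 is sampled, then every $Z_j\ge r$ by Steps 2 and 3, and $\bar X_1$ moves by at most $2\eta$. When $g_j\ge\delta/2$, this multiplies $Z_j$ by at least $1-4q^{-3}$. When $g_j<\delta/2$, it changes $Z_j$ by at most $0.01d$, by (9). No design becomes active, and the claim follows.

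*Step 5: Reversing time.*

Let $V_j=N_j(\bar X_j-\mu_1+\eta)/\sigma_j$ and $B=0.55\,d\sqrt{N_0}$. If $V_j>-B$, then $\bar X_j>\mu_1-\eta-0.55\delta$. So (9) applies and gives
$$Z_j<(0.55/0.99+0.01)\,d<0.95r.$$
Hence $V_j>-B$ implies that $j$ is active. In particular, all $V_j\le-B$ at time $\tau$.

Suppose that $j\ne1$ leads at time $T$, so that $V_j\ge0$ then. Let $t'$ be the last time in $[\tau,T)$ at which $V_j\le-B$. Design $j$ is sampled in round $t'$, and by Step 4 it is sampled in every later round.

Let $\xi_t$ be the output observed in round $t$, standardized by the true mean and standard deviation of the sampled design. Each of these rounds increases $V_j$ by at most $\xi_t-\gamma$, where $\gamma=0.99\delta/\sigma$. The event in the lemma is therefore contained in
$$\Big\{\max_{1\le k\le T-KN_0}\ \sum_{t=T-k}^{T-1}(\xi_t-\gamma)\ge B\Big\}.$$

Each design is chosen before its output is seen, so the $\xi_t$ are unconditionally i.i.d. standard normal. Since $T$ is deterministic, they remain so in reverse order. The exponential of $2\gamma$ times the displayed sum is then a mean-one martingale in $k$. As in Kingman (1964), the maximal inequality bounds the probability by $e^{-2\gamma B}=e^{-1.089d^2}$. □

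*Proof of Theorem 1.* Take $\theta=\min\{\varepsilon/6,0.01\}$ and $\zeta=\min\{\rho/2,0.01\kappa^{-2}\}$. Choosing $C$ large makes both bounds trivial for $d<d_0$, so let $d\ge d_0$.

Put $y=\mu_1-(1-2\theta)\delta$. Then $y-\mu_j\ge2\theta\Delta_j$, which implies $\nu_j(y)-N_0\le G_j$. On $E_4$,
$$D(y)\le N_0\Gamma\le N_0(\rho K/2+q^7)\le T-KN_0-K^{4/5}N_0.$$
By (5), $\mathbb P(\omega<y+\eta)\le e^{-(1-3\theta)^2d^2/2}\le p$. Lemmas 1 and 4 now show that $A(y)\cap E_4$ fails with probability at most $3p+4K^{1-(N_0-1)/100}$. Lemma 3 gives (2).

It remains to bound the probability of an inferior final leader on $A(y)\cap E_4$. By Lemmas 1 and 5, it is at most $e^{-d^2}+CKe^{-cN_0}$. It is also at most $Kp$: design 1 finishes with $\bar X_1\ge\mu_1-\eta$, and by (5) each inferior design ever reaches that height with probability at most $p$. This proves (3). □

### 4.2 The Limiting PFS Curve

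We now determine the PFS at the error levels seen in practice, where $d$ is bounded. For $z>0$, let
$$f(z)=\frac{\phi(z)}{z}-\Phi(-z).$$
This function decreases from $\infty$ to 0. Put $z_i(y)=(y-\mu_i)\sqrt{N_0}/\sigma_i$. Define $z_0>0$, $w>\mu_2$ and $\pi^*$ by
$$f(z_0)=\rho,\qquad\sum_{i\ge2}f(z_i(w))=\rho K,\qquad\pi^*=\min\{1,\,2\Phi(z_1(w))\}.$$
The number $w$ is the height to which the sequential budget can push the inferior designs. Monotonicity of $f$ gives $w\le\mu_2+z_0s$.

**Theorem 2** *Fix $\alpha_0$ and $\kappa$. Consider a sequence of budgets and problems satisfying Assumption 1, with $K\to\infty$, $(\log K)/N_0\to0$ and $d$ bounded.*

*(a) For a constant $C=C(\alpha_0,\kappa)$, OCBA+ satisfies*
$$\mathrm{PFS}^F\le\pi^*+o(1),\qquad\mathrm{PFS}\le\pi^*+Ce^{-d^2}+o(1).$$

*(b) If also $\sigma_i=\sigma$ for all $i$, $\Delta_2=\delta$, and $\liminf(w-\mu_2)/s>0$, then both $\mathrm{PFS}^F$ and $\mathrm{PFS}$ are at least $\pi^*-o(1)$.*

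We always have $\pi^*\le\min\{1,2\Phi(z_0-d)\}$, and the slippage configuration attains this bound in the limit. The worst case over Assumption 1 is therefore
$$\sup\mathrm{PFS}^F=\min\Big\{1,\ 2\Phi\Big(z_0-\frac\delta\sigma\sqrt{\frac{\alpha_0T}{K}}\Big)\Big\}+o(1).\tag{10}$$
For the unmodified algorithm, the worst case lies between this value and the same value plus $Ce^{-d^2}$. The extra term is negligible relative to (10) as $d$ grows.

The proof needs a law of large numbers for $D(y)$.

**Lemma 6** *For $y>\mu_2$ and $i\ge2$,*
$$0\le\mathbb E[\nu_i(y)-N_0]-N_0f(z_i(y))\le1+\sqrt{N_0}/z_i(y).\tag{11}$$
*If $K,N_0\to\infty$ and $(y-\mu_2)/s$ is bounded away from zero, then*
$$\frac{D(y)}{KN_0}-\frac1K\sum_{i\ge2}f(z_i(y))\to0\quad\text{in probability}.$$
*Finally, $f(z+x)\le e^{-x}f(z)$ for $z,x>0$.*

*Proof.* The random walk $R_n=n(\bar X_{i,n}-y)$ has drift $-m$, where $m=y-\mu_i$. Wald's identity gives
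$$m\,\mathbb E[\nu_i-N_0]=\mathbb ER_{N_0}^++\mathbb E[-R_{\nu_i};\,R_{N_0}\ge0].$$
The first term equals $mN_0f(z_i(y))$. The normal law has decreasing mean residual life, so the second term lies between 0 and $\mathbb E[Y\mid Y>0]\le m+\sigma_i$, where $Y\sim\mathcal N(m,\sigma_i^2)$. This proves (11).

For $n\ge N_0$ we have $\mathbb P(\nu_i>n)\le\exp\{-nz_i(y)^2/(2N_0)\}$. The independent variables $\nu_i/N_0$ thus have uniformly bounded variances, and Chebyshev's inequality gives the convergence.

Lastly, $\psi(z)=zf(z)$ satisfies $\psi'(z)=-\Phi(-z)\le-\psi(z)$, because the mean residual life $\psi(z)/\Phi(-z)$ is below 1 for $z\ge0$. □

*Proof of Theorem 2.* Note that $\eta=o(s)$, that $T-KN_0=(\rho+o(1))KN_0$, and that $\mathbb P(E_1\cap E_2\cap E_3)\to1$.

(a) Fix $x\in(0,1)$ and take $y=w+xs$. By Lemma 6, $D(y)\le e^{-x/2}\rho KN_0$ with probability tending to 1. By (5),
$$\mathbb P(A(y)^c)\le\mathbb P(\omega<y+\eta)+o(1)\le\pi^*+\kappa x+o(1).$$
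Since $x$ is arbitrary, Lemma 3 gives the first bound.

For the second, take $\theta=0.01$ and $\zeta=0.01\kappa^{-2}$. If $d\ge\max\{d_0,4(z_0+1)\}$, then $y\le\mu_1-3\delta/4$, and Lemmas 4 and 5 apply. Smaller values of $d$ are covered by the choice of $C$.

(b) Fix $x>0$ such that eventually $w-\mu_2\ge2xs$, and take $y=w-xs$. By Lemma 6, $D(y)>T-KN_0$ with probability tending to 1. We work on this event intersected with $E_1\cap E_2$. At every time some inferior design has $N_i<\nu_i(y)$, so the leader's mean is at least $y$. Every round with an inferior leader is therefore light.

Choose $R$ with $f(R)\le\rho/2$, and let $J=\{j\ge2:w-\mu_j\le Rs\}$. The equation defining $w$ gives $|J|\ge\rho K/(2f(2x))$. Each $j\in J$ has $\Delta_j\le(d+R)s\le qh$.

Fix $L>1$, and suppose that $n_1:=\nu_1(w-2xs)\le LN_0$. Whenever $N_1=n_1$, design 1 trails the leader by more than $xs\ge\eta$. Since $|J|>q^{57}$, Lemma 2 shows that it is never sampled again. Hence, for either selection rule,
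$$\mathrm{PCS}\le\mathbb P(n_1>LN_0)+\mathbb P(F)+o(1),\qquad F=\{1\text{ is selected},\ N_1\le LN_0\},\tag{12}$$
where counts now refer to time $T$.

We show that $\mathbb P(F)\to0$. Fix $L'\ge L$ and $j\in J$. The event $F\cap\{N_j\le L'N_0\}$ involves designs 1 and $j$ only through their first $\lfloor L'N_0\rfloor$ outputs. Let $\mathbb P^j$ be the law with $\mu_1$ and $\mu_j$ exchanged. On those outputs, $d\mathbb P/d\mathbb P^j$ has second moment at most $e^{2L'(d+R)^2}$ under $\mathbb P^j$. The algorithm treats labels symmetrically, so $\mathbb P^j(1\text{ is selected})=\mathbb P(j\text{ is selected})$. By the Cauchy–Schwarz inequality,
$$\mathbb P(F)\le e^{L'(d+R)^2}\,\mathbb P(j\text{ is selected})^{1/2}+\mathbb P(N_j>L'N_0).$$
Averaging over $j\in J$ gives
$$\mathbb P(F)\le e^{L'(d+R)^2}|J|^{-1/2}+\frac{T}{L'N_0|J|}=o(1)+O(1/L').$$
Since $L'$ is arbitrary, $\mathbb P(F)\to0$.

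Finally, put $v=z_1(w)-2x$. The Brownian representation in Lemma 1 gives
$$\mathbb P(n_1>LN_0)=\mathbb P\Big(\min_{1/L\le t\le1}W_t\ge v\Big)+o(1).$$
As $L\to\infty$, the probability on the right converges to $(1-2\Phi(v))^+$, uniformly in $v$. Insert this into (12) and let $x\downarrow0$. □

### 4.3 OCBA+ and OCBAR under a Fixed Gap

The large-scale R&S literature usually fixes $\delta$ and $\sigma$ and takes $T=O(K)$, so that $N_0$ is bounded. Bound (2) covers this regime for the filtered selection, but the last term of (3) does not vanish. We compare the two unmodified algorithms by averaging over the budgets that share one value of $N_0$. Let
$$\mathcal T=\{T:\lfloor\alpha_0T/K\rfloor=N_0\},\qquad\overline{\mathrm{PFS}}=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\mathrm{PFS}(T).$$

**Theorem 3** *Fix $\alpha_0,\delta,\sigma,\kappa$ and $N_0\ge102$, and let $K\to\infty$ under Assumption 1.*

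*(a) OCBA+ satisfies $\limsup\overline{\mathrm{PFS}}\le(2+8\sigma^2/\delta^2)\,e^{-N_0\delta^2/(8\sigma^2)}$.*

*(b) In the slippage configuration, OCBAR satisfies $\overline{\mathrm{PFS}}\to1$.*

The bound in (a) becomes arbitrarily small as $N_0$ grows, whereas (b) holds however large $N_0$ is. The target ratios and the initial sample size therefore do not determine large-scale performance. The method of tracking the ratios also matters.

*Proof.* All budgets in $\mathcal T$ use the same sampling rule, so we consider one run of length $\bar T=1+\max\mathcal T=O(K)$. Note that $|\mathcal T|\ge K$.

(a) Let $y=\mu_1-\delta/2$. The event $E_1\cap E_2\cap\{\omega\ge y+\eta\}$ fails with probability at most $e^{-d^2/8}+o(1)$. On this event, every round with an inferior leader is light. By Lemma 2, all but $2q^{75}N_0=o(K)$ of these rounds sample an inferior design whose mean is at least $y$.

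The expected number of pairs $(i,n)$ with $i\ge2$, $n\ge N_0$ and $\bar X_{i,n}\ge y$ is at most
$$K\sum_{n\ge N_0}e^{-n\delta^2/(8\sigma^2)}\le K(1+8\sigma^2/\delta^2)\,e^{-d^2/8}.$$
Each pair is used in at most one round. Dividing by $|\mathcal T|$ proves (a).

(b) Normalize so that $\sigma=1$ and $\mu_2=0$. Given $\varepsilon>0$, there is a constant $R$ such that, for large $K$ and with probability at least $1-\varepsilon$, the following hold at all times up to $\bar T$:

- The leader's mean is at least $1/R$, and $\bar X_1,S_1\le R$.
- At least $K/2$ designs have $|\bar X_j|\le R$ and $S_j\ge1/R$.
- All $|\bar X_j|$ and $S_j$ are at most $\log K$.

Indeed, (11) and the law of large numbers give $D(1/R)>\bar T$ with probability tending to 1 when $R$ is large. The remaining claims follow from the almost sure convergence of each design's estimates, the law of large numbers across designs, and a Gaussian tail bound for the $\bar T$ observed outputs.

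Stop the run when one of these properties first fails. Call a round before the stop *correct* if design 1 leads in it. Since $\varepsilon$ is arbitrary, it suffices to show that the expected number of correct rounds is $o(K)$. Fix $m>2$, and first classify the correct rounds that sample an inferior design $j$.

*Case 1: $N_j\le m$ and $\bar X_j\ge-m$.* With probability at least some $p_m>0$, the new mean of $j$ exceeds $R+1$. We claim that after such a jump, for any fixed $k$, none of the next $k$ rounds is correct, with conditional probability $1-o(1)$ uniformly over histories.

As long as no design has been repeated, counting $j$, each newly sampled inferior design starts from a mean at most $R$. Its new mean has density at most $\sup_n(n+1)\phi(n/2)<\infty$ on $(R+1/2,\infty)$. So, with probability $1-o(1)$, the means in that interval stay at least $K^{-0.1}$ apart. Then every non-leader has $g_i\ge K^{-0.1}$, and (1) gives
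$$\max_i\beta_i\le K^{0.7}\log^2K,\qquad\sum_i\beta_i\ge\frac{K/2-1}{4R^2\log^2K}.$$
A repetition within $k$ rounds and before the stop thus has probability $o(1)$. Without one, $j$ stays above design 1, which proves the claim.

At most $\bar T/k+1$ correct rounds can be followed by $k$ rounds that are not correct. The expected number of rounds in Case 1 is therefore at most $(\bar T/k+1)/(p_m-o(1))$. As $k$ is arbitrary, it is $o(K)$.

*Case 2: $N_j>m$, $\bar X_j\le1/(2R)$ and $S_j\le2$.* At most $\bar T/m$ designs qualify at any time. In a correct round each has $\beta_j\le16R^2$, while $\sum_i\beta_i\ge(K/2-1)/(4R^4)$. The expected number of these rounds is $O(K/m)$.

*Case 3: all other states of $j$.* Such a round uses a pair $(j,n)$ of one of two kinds. Either $n\le m$ and $\bar X_{j,n}<-m$, or $n>m$ and at least one of $\bar X_{j,n}>1/(2R)$ and $S_{j,n}>2$ holds. The expected number of these pairs, divided by $K$, tends to zero as $m\to\infty$, uniformly in $K$.

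Letting $m\to\infty$, the expected number of correct rounds that sample an inferior design is $o(K)$.

It remains to count the correct rounds that sample design 1. In a correct round, (1) gives $\beta_1\le R\sum_{j\ge2}\beta_j/S_j$. Their expected number is thus at most $R$ times the expected sum of $1/S_j$ over the correct rounds that sample an inferior design $j$. This is at most
$$Rm\cdot o(K)+RK\sum_{n\ge N_0}\mathbb E\big[S_{2,n}^{-1};\,S_{2,n}<1/m\big].$$
The series converges by the Cauchy–Schwarz inequality, since $\mathbb ES_{2,n}^{-2}=(n-1)/(n-3)$ and the chi-square tail decays geometrically in $n$. It tends to zero as $m\to\infty$, which completes the proof. □

We do not know whether a bound like Theorem 3(a) holds at every individual budget. The obstacle is that, with bounded $N_0$, some designs have very small variance estimates, and Step 5 of Lemma 5 no longer applies to them.

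## 5 NUMERICAL RESULTS

Formula (10) gives the limiting budget at which OCBA+ with the filtered selection attains a worst-case PFS of 5%. In units of $K\sigma^2/\delta^2$, this budget is $(z_0+1.96)^2/\alpha_0$. The table evaluates this expression. It does not report simulations.

| $\alpha_0$ | 0.20 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| $z_0$ | 0.089 | 0.276 | 0.549 | 0.901 | 1.721 |
| Budget | 21.0 | 10.0 | 8.4 | 9.1 | 13.7 |

Three conclusions follow for this limit.

1. By Proposition 1(a), every algorithm needs at least $2\log20\approx6.0$ units. With $\alpha_0=0.75$, OCBA+ is within about 40% of this bound, without knowing $\delta$ or the variances.
2. By Proposition 1(b), every static allocation with sample-mean selection needs at least $(2-o(1))\log K$ units. This includes the OCBA ratios computed from the true parameters. For OCBA+, the advantage of sequential over static allocation observed by Chen et al. (2006) is therefore unbounded in $K$.
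3. The choice $\alpha_0=0.2$, used by Wu and Zhou (2018a) for five and ten designs, costs about 2.5 times as much as $\alpha_0=0.75$ in the large-scale worst case.

## REFERENCES

Chen, C.-H., D. He, and M. Fu. 2006. "Efficient Dynamic Simulation Allocation in Ordinal Optimization". *IEEE Transactions on Automatic Control* 51(12):2005–2009.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Hassidim, A., R. Kupfer, and Y. Singer. 2020. "An Optimal Elimination Algorithm for Learning a Best Arm". arXiv:2006.11647.

Hong, L. J., G. Jiang, and Y. Zhong. 2022. "Solving Large-Scale Fixed-Budget Ranking and Selection Problems". *INFORMS Journal on Computing* 34(6):2930–2949.

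Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Kingman, J. F. C. 1964. "A Martingale Inequality in the Theory of Queues". *Proceedings of the Cambridge Philosophical Society* 60(2):359–361.

Li, Z., W. Fan, and L. J. Hong. 2023. "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection". arXiv:2303.02951.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Mannor, S., and J. N. Tsitsiklis. 2004. "The Sample Complexity of Exploration in the Multi-Armed Bandit Problem". *Journal of Machine Learning Research* 5:623–648.

Wu, D., and E. Zhou. 2018a. "Provably Improving the Optimal Computing Budget Allocation Algorithm". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

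Wu, D., and E. Zhou. 2018b. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.
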